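# How Narrow Can a Shared Patch Embedding Be? The Rank That Image Prediction Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-space diffusion Transformers pass every patch through the same low-rank linear map. Kang et al. (2026) proved that this bottleneck forces an error floor on noise prediction. For image prediction, they showed only that the optimal loss stays bounded. We determine, up to logarithmic factors, the rank that image prediction needs, with no manifold, sparsity or independence assumption.

The main tool is a two-sided inequality valid for every distribution with a finite second moment. The information passed by a random shared embedding equals the area under a log-determinant error curve, up to the contribution of two rows, whatever the number and size of the patches. For discrete data, this yields a Slepian–Wolf-type formula for the rank needed to recover the image, up to one logarithm that we show is necessary. For arbitrary bounded data, it yields a noise-shift law. Above an explicit threshold, a random rank-$r$ embedding of $d$-dimensional patches affects the optimal image predictor only by multiplying the noise level by $\sqrt{d/r}$. The threshold can be far below the dimension of one patch, the number of patches and the intrinsic dimension of the image. Both results give guarantees on the generated distribution.

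## 1 Introduction

How can a network generate an image when it sees only a few coordinates of each patch? JiT still produces reasonable ImageNet samples when each 768-dimensional patch is reduced to 16 coordinates, provided that the network predicts the clean image (Li and He, 2025). Kang et al. (2026) explain why noise prediction fails in this situation: it cannot cancel noise in directions that it never sees. For image prediction, their guarantee is that the optimal loss is at most the variance of the data. This also holds at rank zero, so it leaves the success of image prediction unexplained.

The usual explanations appeal to low intrinsic dimension or to a concentrated patch spectrum. Neither determines the required rank. Section 4 gives two distributions with the same patch marginals, intrinsic dimension and denoising loss. One passes through a rank-one embedding, and the other needs full rank. The difference arises because the embedding is *shared* across patches. Sharing also prevents the use of general compressed-sensing theorems, which measure the whole image with an unstructured random matrix. Appendix B discusses earlier work.

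We study the error covariance *between patches* and obtain three results.

1. **Transmitted information equals the area under the error curve.** Theorem 1 proves this with an error of at most two rows, uniformly over dimensions and distributions. By Corollary 2, a rank well above the code length *per patch* recovers all but a small fraction of the linear combinations of patches.

2. **A Slepian–Wolf condition determines the rank for exact recovery.** Theorem 3 gives a lower bound for every shared embedding. A random embedding meets it up to a necessary logarithm. Learning the embedding can improve noise tolerance, but it saves at most this logarithm in rank.

3. **Above a threshold, the bottleneck only shifts the noise schedule.** Theorem 4 identifies the optimal bottlenecked loss to leading order, and gives a converse that identifies the threshold. Corollary 6 transfers these bounds to generation.

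## 2 Problem setup

An image is a random matrix $X\in\mathbb R^{d\times M}$ whose columns are its $M$ patches. We write $\|\cdot\|$ for the Frobenius norm, assume $\mathbb E\|X\|^2<\infty$, and measure information in nats. The noisy image is $Y_\sigma=X+\sigma Z$, with $Z$ standard Gaussian.

A shared embedding is a matrix $B\in\mathbb R^{r\times d}$ of rank $r$, and the network sees $BY_\sigma$. As in Kang et al. (2026), the computation after the embedding is unrestricted. The optimal image-prediction losses without and with the bottleneck are
$$L(\sigma)=\mathbb E\|X-\mathbb E[X\mid Y_\sigma]\|^2,\qquad L_B(\sigma)=\mathbb E\|X-\mathbb E[X\mid BY_\sigma]\|^2 .$$
We call $B$ *Gaussian* if its entries are independent $N(0,1)$ variables, independent of everything else. The decoder knows $B$.

*Side information* is any random variable $S$ jointly distributed with $X$, such as a label, a caption or earlier measurements. Fresh noise and fresh Gaussian rows are independent of $(X,S)$. With $E=X-\mathbb E[X\mid S]$, define
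$$K_S=\mathbb E[E^\top E\mid S]\in\mathbb R^{M\times M},\qquad m_S=\mathbb E\operatorname{tr}K_S,\qquad \ell_S(\theta)=\tfrac12\,\mathbb E\log\det(I+K_S/\theta).$$
A unit vector $v\in\mathbb R^M$ is a *token direction*. The quantity $v^\top K_Sv$ is the remaining squared error in the combination of patches $Xv$. Thus $m_S$ is the optimal squared error, and $\ell_S(\theta)$ is a soft count of the token directions whose error exceeds $\theta$. We write $S=\varnothing$ when there is no side information.

We will reveal a Gaussian embedding one row at a time. A *row at noise $\theta$* is
$$w_i=(a_i,\;X^\top a_i+\sqrt\theta\,z_i),\qquad a_i\sim N(0,I_d),\quad z_i\sim N(0,I_M),$$
and $F_i=(w_1,\dots,w_i)$. Rows at noise $\theta=d\sigma^2$ correspond to the observation $(B,BY_\sigma)$. Lemma 1 makes this precise.

## 3 Theory

### 3.1 Transmitted information equals the area under the error curve

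> *Apart from a total deficit of two rows, each row of a random embedding is as informative as it would be if the row and its measurement were jointly Gaussian.*

Maximum entropy bounds the information in a new row by $\ell$. A reverse bound is harder to obtain. A row returns $M$ numbers but uses only $d$ random coefficients, so its measurement need not concentrate or look Gaussian when $M$ is large. The next theorem shows that any shortfall in information forces a drop in the error itself.

**Theorem 1 (Area law).** *For any $\theta>0$ and side information $S$, put $\ell_i=\ell_{S,F_i}(\theta)$. Then*
$$2\ell_{i+1}-\ell_i\;\le\; I(X;w_{i+1}\mid S,F_i)\;\le\;\ell_i\qquad(i\ge0).\tag{1}$$
*Consequently, for every $r$,*
$$0\;\le\;\sum_{i=0}^{r-1}\ell_i-I(X;F_r\mid S)\;\le\;2(\ell_0-\ell_r).$$

A first consequence compares the embedding with an arbitrary nonlinear code for the whole image.

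**Corollary 2 (Comparison with any image code).** *Let $Q,D>0$, and suppose that some description $J$ has $I(X;J)\le Q$ and $m_J\le D$. Let $B$ be Gaussian with $r\ge2\log_2(m_\varnothing/D)$. Then $(B,BX)$ determines a subspace $V\subseteq\mathbb R^M$ such that*
$$\mathbb E\dim V\le \frac{9Q}{r},\qquad \mathbb E\big\|(X-\mathbb E[X\mid B,BX])P_{V^\perp}\big\|^2\le9D .$$

When $r$ is a large multiple of $Q/M$, the exceptional subspace is a small fraction of token space. It cannot be omitted: if all patches are equal, the whole error lies in one token direction. The next two subsections determine when the exceptional directions disappear.

### 3.2 A Slepian–Wolf condition determines the rank for exact recovery

> *The required rank is the largest entropy per uncertain token direction that any side information can leave.*

For $X$ with finite support and $\theta,\eta>0$, define
$$\kappa_{\rm rec}=\inf\{k\ge0:\ H(X\mid S)\le k\,\ell_S(\theta)+\eta\ \text{ for all }S\}.$$
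The classical Slepian–Wolf conditions range over subsets of the sources. A shared linear map commutes with every linear mixing of patches. Subsets must therefore be replaced by subspaces of token space, and these subspaces may depend on the image.

**Theorem 3 (Rank for exact recovery).** *Let $X$ have finite support.*

*(a) If a rank-$r$ embedding satisfies $H(X\mid BY_\sigma)\le\eta$ for some $\sigma^2\ge\theta/r$, then $r\ge\kappa_{\rm rec}$. The same conclusion holds if a Gaussian embedding satisfies $H(X\mid B,BY_\sigma)\le\eta$ for some $\sigma^2\ge\theta/d$.*

*(b) A Gaussian embedding satisfies $H(X\mid B,BY_\sigma)\le2\eta$ for all $\sigma^2\le\theta/d$ whenever*
$$d\ge r\ge(\kappa_{\rm rec}+2)\log\frac{H(X)+\ell_\varnothing(\theta)}{\eta}.$$

*(c) The logarithm is necessary. For fixed $\eta$ and all large $d$, there are $X$ and $\theta$ with $\kappa_{\rm rec}\le2$ for which the logarithm in (b) is $O(d)$, but every embedding of rank below $d$ has $H(X\mid BY_\sigma)>2\eta$ at $\sigma^2=\theta/d$.*

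Part (a) covers embeddings optimized for the data distribution. If such an embedding recovers the image at rank $r$, then a random one does so at logarithmically larger rank, with the noise reduced by the factor $\sqrt{r/d}$.

### 3.3 Above a threshold, the bottleneck only shifts the noise schedule

> *A sufficiently wide random embedding at noise $\sigma$ denoises like the full input at noise $\sigma\sqrt{d/r}$.*

Now let $X$ have any distribution with $\|X\|\le R$. Maximum entropy gives $I(X;Y_\tau\mid S)\le d\,\ell_S(d\tau^2)$. We ask how far the patch dimension $d$ can be lowered in this inequality.

Fix a smallest noise level $0<\tau_0\le R/2$, a relative tolerance $\delta>0$ and an absolute tolerance $0<\Delta\le R^2$. The *effective patch dimension* $\kappa$ is the least $k\ge1$ such that
$$I(X;Y_\tau\mid S)\le k\,\ell_S(k\tau^2)+\frac{\delta m_S+\Delta}{2\tau^2}\qquad\text{for all }S\text{ and all }\tau\ge\tau_0.\tag{2}$$
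This definition involves no embedding. Put $T=\lceil\log_2(R^4/(\tau_0^2\Delta))\rceil$ and $\epsilon=\sqrt{T\delta}$. Below, $C$ denotes an absolute constant.

**Theorem 4 (Noise-shift law).** *In (a) and (b), assume that $\epsilon\le1/20$ and that $B$ is Gaussian with*
$$d\ge r\ge(2\kappa+\delta^{-1})\,\delta^{-2}.$$
*Let $\tau\ge\tau_0$ and $\sigma=\tau\sqrt{r/d}$.*

*(a) For all side information $S$,*
$$0\le 2\tau^2\big[I(X;Y_\tau\mid S)-I(X;BY_\sigma\mid B,S)\big]\le10\,T(\delta m_S+\Delta).\tag{3}$$

*(b) If also $r\le\epsilon^2d$, then*
$$(1-C\epsilon)\,L\Big(\frac{\tau}{1+C\epsilon}\Big)-\frac{CT\Delta}{\epsilon}\;\le\;\mathbb E L_B(\sigma)\;\le\;(1+C\epsilon)\,L\big((1+C\epsilon)\tau\big)+\frac{CT\Delta}{\epsilon}.\tag{4}$$

*(c) Conversely, let $r\ge1$ be arbitrary. Suppose that the middle term of (3) is at most $\delta m_S+\Delta$ for all $S$ and all $\tau\ge\tau_0$. Here $B$ may be Gaussian with $\sigma=\tau\sqrt{r/d}$, or any rank-$r$ embedding with $\sigma=\tau$. Then $r\ge\kappa$.*

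At fixed accuracy $\epsilon$, the sufficient rank is $O(T^2\kappa+T^3)$. Parts (a) and (c) therefore locate the threshold for preserving information up to logarithmic factors in rank and tolerance. Part (b) says that $\mathbb EL_B(\sigma)\approx L(\sigma\sqrt{d/r})$. It evaluates the image-prediction loss that Kang et al. bound by $O(1)$.

The following criteria bound $\kappa$ without reference to side information.

**Proposition 5 (Bounds on the effective patch dimension).**

*(a) Suppose that $X$ lies in a linear subspace with orthonormal basis $E_1,\dots,E_k$, and let $\rho=\|\sum_jE_j^\top E_j\|_{\rm op}$. Then $I(X;Y_\tau\mid S)\le\rho\,\ell_S(\rho\tau^2)$ for all $S$ and $\tau$. Hence $\kappa\le\max(1,\rho)$.*

*(b) Suppose that some image predictors $f_\tau$ satisfy*
$$\mathbb E\big(\|X-f_\tau(Y_\tau)\|_{\rm op}^2-\kappa_0\tau^2\big)_+\le\Delta/M\qquad\text{for all }\tau\ge\tau_0 .$$
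*Then $\kappa\le\max(1,\kappa_0/\delta)$.*

When the error in (b) is spread evenly over token directions, $\kappa_0$ is comparable to the largest loss per patch in units of $\tau^2$. Other patches can make this much smaller than the dimension of a patch viewed alone.

Finally, let $\nu_B$ be the output law of the reverse diffusion SDE driven by the optimal bottlenecked image predictor, stopped at noise $\sigma$ and followed by one denoising step.

**Corollary 6 (Generation).** *If $\|X\|\le R$, then $W_2^2(\nu_B,\operatorname{Law}X)\le L_B(\sigma)$. The expectation of this distance over $B$ is therefore at most $8\eta R^2$ under Theorem 3(b), and at most the right side of (4) under Theorem 4(b).*

## 4 Examples

Both examples have $M=d$.

**The same dimension, spectrum and loss can require different ranks.** Let $g$ be uniform on a centered ball in $\mathbb R^d$, scaled to have identity covariance. Let every column of $X^{\rm rep}$ equal $g$. Let the columns of $X^{\rm cyc}$ be the $d$ cyclic shifts of $g$.

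The two laws differ by an isometry of image space, so they have the same intrinsic dimension and the same loss $L$. In both, each patch is full-dimensional and has a flat spectrum.

For $X^{\rm rep}$, reflecting $g$ in the row space of $B$ shows that $L_B(\sigma)\ge M(d-r)$ for every $B$ and $\sigma$. In contrast, one generic noiseless row determines $X^{\rm cyc}$. Circulant matrices have an orthonormal basis of permutation matrices divided by $\sqrt d$, so Proposition 5(a) gives $\kappa=1$. For fixed $\epsilon$ and inverse-polynomial $\tau_0$ and $\Delta$, the noise-shift law holds from rank $O(\log^3d)$.

**Linear structure is unnecessary.** Let $X$ take values in a set of at most $e^k$ orthogonal matrices with pairwise distances at least $\sqrt d$. Put $\kappa_0=8(k+\log(4M/\Delta))/M$.

For $\tau^2\ge1/\kappa_0$, the predictor $0$ has squared operator-norm error $1\le\kappa_0\tau^2$. For smaller $\tau$, the nearest codeword is wrong with probability at most $e^{k-d/(8\tau^2)}\le\Delta/(4M)$, and its squared operator-norm error is at most $4$. Proposition 5(b) applies. The rank is thus governed by $k/M$, even though a single patch can have entropy $k$.

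## 5 Conclusion

The rank needed for image prediction is governed by the information per uncertain token direction. The results have three main limitations.

First, they concern population-optimal decoders and do not address computation or training. Second, the constants in Theorem 4 are too large to give numerical predictions at JiT's scale, and we have not estimated $\kappa$ for natural images. Third, the shift $\sqrt{d/r}$ describes random embeddings. A learned embedding can reduce it when the patch spectrum is concentrated, and we do not determine by how much.

## References

- E. Arias-Castro and Y. Eldar. Noise folding in compressed sensing. *IEEE Signal Processing Letters*, 2011.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
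- A. Eftekhari, H. L. Yap, C. Rozell and M. Wakin. The restricted isometry property for random block diagonal matrices. *Appl. Comput. Harmon. Anal.*, 2015.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 2004.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- A. Jalal, S. Karmalkar, A. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.
- Q. Jin and C. Wang. Understanding and learning prediction targets in diffusion models. arXiv:2601.21419, 2026.
- G. Kang, P. Liu, B. Qian and X. Cheng. The noise-transmission burden of diffusion network: why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.
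- D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
- M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.
- T. Li and K. He. Back to basics: let denoising generative models denoise. arXiv:2511.13720, 2025.
- T. Liang et al. Residual-stream burden shapes representation learning in diffusion Transformers. arXiv:2609.33895, 2026.
- T. Luo, H. Huang and Y. Yao. What kills $v$-prediction? A patch-wise PCA perspective on pixel-space flow matching. arXiv:2611.12852, 2026.
- G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.
- G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- G. Reeves, H. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
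- D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## Appendix A: Proofs

### A.1 Preliminaries

We use four published facts.

- **(F1)** For bounded $X$ and $V_g=\sqrt g\,X+Z$, the derivative of $I(X;V_g\mid S)$ in $g$ is $\frac12m_{S,V_g}$, which is nonincreasing in $g$ (Guo et al., 2005).
- **(F2)** For a square-integrable vector $x$ and independent standard Gaussian $z$, the information $I(x;Ax+z)$ is a concave function of $A^\top A$ (Reeves et al., 2018).
- **(F3)** Let $p$ be a positive density on $\mathbb R^n$ with finite second moment, and let $\gamma$ be the standard Gaussian density. There is a convex function $\varphi$ whose gradient pushes $p$ to $\gamma$. Almost everywhere, $p=\gamma(\nabla\varphi)\det D^2\varphi$, where $D^2\varphi$ is the absolutely continuous part of the distributional Hessian (Brenier and McCann; see Villani, 2003, Theorems 2.12 and 4.8).
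- **(F4)** With probability at least $1-2e^{-r/2}$, all singular values of a Gaussian $r\times d$ matrix, $r\le d$, lie within $2\sqrt r$ of $\sqrt d$ (Davidson and Szarek, 2001).

If $S'$ refines $S$, then $\mathbb E[K_{S'}\mid S]\preceq K_S$. Since $\log\det$ is increasing and concave, refinement decreases both $m_S$ and $\ell_S$. Rows are i.i.d. given $(X,S)$, so the increments $I(X;w_{i+1}\mid S,F_i)$ are nonincreasing in $i$.

Write $\Lambda_S(\theta)=2\theta\,\ell_S(\theta)$. This is nondecreasing in $\theta$ and at most $m_S$. If $\|X\|\le R$, then $\operatorname{tr}K_S\le R^2$, and $\log(1+x)\ge x-x^2/2$ gives
$$m_S-R^4/(2\theta)\le\Lambda_S(\theta)\le m_S\le R^2.\tag{5}$$

**Lemma 1 (Comparison of observations).**

*(i) For $n$ rows at noise $\theta$, $I(X;F_n\mid S)\le I(X;Y_{\sqrt{\theta/n}}\mid S)$.*

*(ii) For Gaussian $B$ and rows at noise $d\sigma^2$,*
$$I(X;F_r\mid S)\le I(X;BY_\sigma\mid B,S)\le I(X;Y_{\sigma\sqrt{d/r}}\mid S).$$

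*(iii) The information $I(X;BY_\sigma\mid B,S)$ is at most $r\ell_S(r\sigma^2)$ for every fixed $B$, and at most $r\ell_S(d\sigma^2)$ for Gaussian $B$.*

*Proof.* Let $P$ project onto the row space of $B$. The matrix $A^\top A$ in (F2) acts on each patch as $B^\top B/\theta$ for rows, and as $P/\sigma^2$ for $BY_\sigma$. Parts (i) and (ii) follow from Jensen's inequality and the identities
$$\mathbb E\sum_{i\le n}a_ia_i^\top=nI,\qquad \mathbb E[B^\top B\mid P]=dP,\qquad \mathbb EP=(r/d)I.$$

For (iii), take an orthonormal basis $b_1,\dots,b_r$ of the row space. The vectors $Y_\sigma^\top b_i$ are independent given $X$. Subadditivity, maximum entropy and concavity bound the information by
$$\sum_i\tfrac12\mathbb E\log\det\Big(I+\frac{\mathbb E[E^\top b_ib_i^\top E\mid S]}{\sigma^2}\Big)\le\frac r2\,\mathbb E\log\det\Big(I+\frac{\mathbb E[E^\top PE\mid S]}{r\sigma^2}\Big).$$
For fixed $B$, use $P\preceq I$. For Gaussian $B$, average over $P$ and apply Jensen's inequality. ∎

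### A.2 The area law

**Lemma 2 (Gaussian mixtures).** *Let $\Sigma$ be a random positive definite $n\times n$ matrix with $\det\Sigma=1$ and $\mathbb E\operatorname{tr}\Sigma<\infty$. Given $\Sigma$, let $w\sim N(0,\Sigma)$. Then*
$$\mathbb E\log\det\mathbb E[\Sigma\mid w]-\tfrac12\log\det\mathbb E\Sigma\;\le\; I(\Sigma;w)\;\le\;\tfrac12\log\det\mathbb E\Sigma .$$

*Proof.* Write $h$ for differential entropy and $\bar\Sigma=\mathbb E\Sigma$. Since $\det\Sigma=1$, we have $I(\Sigma;w)=h(w)-h(\gamma)$. Maximum entropy gives the upper bound, so $h(w)$ is finite. By Jensen's inequality, $\log\det\mathbb E[\Sigma\mid w]$ is nonnegative and integrable.

For the lower bound, put
$$v=\bar\Sigma^{-1/2}w,\qquad \Sigma'=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2},\qquad A(v)=\mathbb E[\Sigma'\mid v].$$
The vector $v$ has identity covariance and a positive density. Let $\varphi$ be given by (F3), and write $H=D^2\varphi(v)$. Taking logarithms in (F3) gives
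$$\mathbb E\log\det H=h(\gamma)-h(v).\tag{6}$$

Fix $\Sigma'$, and let $q$ be the density of $N(0,\Sigma')$. The distributional Hessian of $\varphi$ is a positive semidefinite measure that dominates $H\,dv$. For any smooth compactly supported $\chi\ge0$, integration by parts and the identity $\Sigma'\nabla q=-vq$ therefore give
$$\int\chi q\operatorname{tr}(\Sigma'H)\le\int\chi q\,\langle v,\nabla\varphi\rangle-\int q\,\langle\Sigma'\nabla\chi,\nabla\varphi\rangle .$$
Since $\mathbb E|\nabla\varphi(v)|^2=n$, we have $\nabla\varphi\in L^2(q)$ for almost every $\Sigma'$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then average over $\Sigma'$. The tower property and Cauchy–Schwarz give
$$\mathbb E\operatorname{tr}(AH)=\mathbb E\operatorname{tr}(\Sigma'H)\le\mathbb E\langle v,\nabla\varphi(v)\rangle\le n.$$

The eigenvalues of $AH$ are positive, so $\log\det(AH)\le\operatorname{tr}(AH)-n$. Together with (6), this yields $\mathbb E\log\det A\le h(v)-h(\gamma)$. In the original coordinates,
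$$\mathbb E\log\det\mathbb E[\Sigma\mid w]-\log\det\bar\Sigma\le I(\Sigma;w)-\tfrac12\log\det\bar\Sigma .\qquad∎$$

#### A.2.1 Proof of Theorem 1

Rescale so that $\theta=1$. Given $X$, the pair $w=(a,X^\top a+z)$ is a centered Gaussian vector with covariance
$$\Sigma(X)=\begin{pmatrix}I_d&X\\X^\top&I_M+X^\top X\end{pmatrix}.$$
This matrix has determinant $1$ and determines $X$. For any side information $S'$, taking a Schur complement gives
$$\det\mathbb E[\Sigma(X)\mid S']=\det(I+K_{S'}).$$
Apply Lemma 2 to the conditional law given $(S,F_i)$, with $w=w_{i+1}$, and average. The first term of the lemma becomes $2\ell_{i+1}$, and $\frac12\log\det\mathbb E\Sigma$ becomes $\ell_i$. This is (1). Summing over $i$ proves the second statement. ∎

#### A.2.2 Proof of Corollary 2

Use rows at noise $\theta=rD/Q$, and write $\Lambda_i=\Lambda_{F_i}(\theta)$. The upper bound in (1), applied with $S=J$, gives
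$$I(X;F_j)\le Q+jD/(2\theta).$$
The information increments are nonincreasing. For $i\ge\lfloor r/2\rfloor$, it follows that
$$2\theta\, I(X;w_{i+1}\mid F_i)\le 4\theta Q/r+D=5D.$$
The lower bound in (1) now gives $\Lambda_{i+1}\le(\Lambda_i+5D)/2$ for these $i$. Hence $\Lambda_r\le5D+2^{-r/2}m_\varnothing\le6D$.

The rows can be generated from $(B,BX)$ by adding independent noise, so the same bound holds for $K=K_{B,BX}$. Since $\theta\log(1+\lambda/\theta)\ge(\log2)\min(\lambda,\theta)$,
$$\mathbb E\sum_j\min(\lambda_j(K),\theta)\le9D.$$
Let $V$ be the span of the eigenvectors of $K$ with eigenvalue above $\theta$. Both claims follow. ∎

### A.3 Bounds on the effective patch dimension

#### A.3.1 Proof of Proposition 5

**(a)** The matrix $\sum_jE_j^\top E_j$ does not depend on the orthonormal basis. Given $S$, choose a basis that diagonalizes the conditional covariance of $X$, with variances $\mu_j$. Then $K_S=\sum_j\mu_jE_j^\top E_j$, and the conditional information is at most $\frac12\sum_j\log(1+\mu_j/\tau^2)$.

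Let $v_i$ be orthonormal eigenvectors of $K_S$, with eigenvalues $\lambda_i$, and put $c_{ij}=|E_jv_i|^2$. Then
$$\sum_ic_{ij}=1,\qquad \sum_jc_{ij}\le\rho,\qquad \sum_jc_{ij}\mu_j=\lambda_i.$$
Jensen's inequality, with any missing weight placed at zero, gives
$$\sum_jc_{ij}\log(1+\mu_j/\tau^2)\le\rho\log\big(1+\lambda_i/(\rho\tau^2)\big).$$
Sum over $i$ and average over $S$.

**(b)** Let $P$ project onto the eigenvectors of $K_S$ with eigenvalue above $\kappa_0\tau^2$. The estimator $f_\tau(Y_\tau)P+\mathbb E[X\mid S](I-P)$ shows that
$$m_{S,Y_\tau}\le\mathbb E\sum_i\min(\lambda_i,\kappa_0\tau^2)+\Delta\qquad(\tau\ge\tau_0).$$
By (F1),
$$2\tau^2I(X;Y_\tau\mid S)\le\mathbb E\sum_i\int_0^1\min(\lambda_i,\kappa_0\tau^2/u)\,du+\Delta.$$
Put $\theta=\kappa_0\tau^2/\delta$ and $x=\min(\lambda,\kappa_0\tau^2/u)$. Then
$$\frac{\lambda}{1+u\lambda/\theta}\ge\frac{x}{1+ux/\theta}\ge\frac{x}{1+\delta}\ge x-\delta\lambda.$$
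The left side integrates over $u\in[0,1]$ to $\theta\log(1+\lambda/\theta)$. Thus $2\tau^2I(X;Y_\tau\mid S)\le\Lambda_S(\theta)+\delta m_S+\Delta$, which is (2) with $k=\kappa_0/\delta$. ∎

### A.4 Exact recovery

#### A.4.1 Proof of Theorem 3

**(a)** For every $S$, Lemma 1(iii) gives
$$H(X\mid S)\le I(X;BY_\sigma\mid B,S)+H(X\mid B,BY_\sigma)\le r\ell_S(\theta)+\eta.$$

**(b)** Use rows at noise $\theta$. Put $k=\kappa_{\rm rec}$ and $\Phi_i=H(X\mid F_i)-\eta+\ell_i$. Taking $S=F_i$ in the definition of $k$ gives $\Phi_i\le(k+1)\ell_i$. By (1),
$$\Phi_i-\Phi_{i+1}=I(X;w_{i+1}\mid F_i)+\ell_i-\ell_{i+1}\ge\ell_{i+1}\ge\frac{\Phi_{i+1}}{k+1}.$$
Therefore
$$\Phi_r\le\Big(\frac{k+1}{k+2}\Big)^r\Phi_0\le e^{-r/(k+2)}\big(H(X)+\ell_0\big)\le\eta,$$
and so $H(X\mid F_r)\le2\eta$. Lemma 1(ii) transfers this bound to $\sigma^2=\theta/d$. Data processing covers smaller $\sigma$.

**(c)** Let $\mathcal P_p$ be the space of homogeneous polynomials of degree $p$ in $d$ variables. Use the inner product for which $\partial_i$ is adjoint to multiplication by $x_i$. Take $p=d-2$ and identify $\mathbb R^M$ with $\mathcal P_p$, so that $M=\binom{2d-3}{d-2}\le4^d$.

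For $f\in\mathcal P_{p+1}$, let $E_f$ be the matrix with rows $\partial_if/\sqrt{p+1}$. By Euler's identity, $f\mapsto E_f$ is an isometry onto a subspace $U$. For an orthonormal basis $(f_j)$,
$$\sum_jE_{f_j}^\top E_{f_j}=\frac1{p+1}\sum_i\partial_i\,x_i=\frac{d+p}{p+1}I=2I.$$
Thus $\rho=2$, and $U$ has dimension $k=2M$. If $0\ne a\in\ker B$, then $f=\langle a,x\rangle^{p+1}$ satisfies $BE_f=0$. Every embedding of rank below $d$ therefore maps $U$ to a space of dimension at most $k-1$.

Put $\zeta=e^{-k^2}$, and let $X$ be uniform on a maximal $\zeta$-separated subset of the unit ball of $U$. Volume comparison gives $k^3\le H(X)\le k^3+k\log3$. Set $\tau=\zeta/k$ and $\theta=2\tau^2$.

Nearest-point decoding from $Y_\tau$ fails only if a standard Gaussian vector in $U$ has norm at least $k/2$. This event has probability $e^{-\Omega(k^2)}$. Fano's inequality gives $H(X\mid Y_\tau)\le\eta$ for large $d$. By Proposition 5(a),
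$$H(X\mid S)\le I(X;Y_\tau\mid S)+\eta\le2\ell_S(\theta)+\eta,$$
so $\kappa_{\rm rec}\le2$. Also $H(X)+\ell_\varnothing(\theta)=O(k^3)$, whose logarithm is $O(d)$.

On the other hand, for rank below $d$ and $\sigma^2=\theta/d$, maximum entropy gives
$$I(X;BY_\sigma)\le\tfrac{k-1}2\log(1+\sigma^{-2})=k^3-k^2+O(k\log k).$$
Hence $H(X\mid BY_\sigma)\ge k^2-O(k\log k)>2\eta$. ∎

### A.5 The noise-shift law and generation

#### A.5.1 Proof of Theorem 4

Part (c) follows from Lemma 1(iii). In both cases the bottleneck passes at most $r\ell_S(r\tau^2)$ nats, so (2) holds with $k=r$.

For (a) and (b), we first show that additional rows remove the large eigenvalues of $K$. We then exchange rows for Gaussian observations of the full image. Set
$$n=\lceil\max(2\kappa,1/\delta)\rceil,\quad N=Tn,\quad \alpha=2\epsilon^2,\quad \beta=5T\Delta,\quad W=N+\lceil NT/\alpha\rceil .$$
Since $r\ge n/\delta^2$, we have $W\le Tn/\delta\le\epsilon^2r$. Fix any row noise $\theta\ge n\tau_0^2$.

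**Step 1: the log-determinant controls the squared error $N$ rows later.** Let $\theta'\ge\theta$. Add independent noise to $n$ rows to obtain rows $F'_n$ at noise $\theta'$. Summing the lower bound in (1) and using monotonicity gives
$$n\Lambda_{S,F'_n}(\theta')\le2\theta' I(X;F'_n\mid S)+\Lambda_S(\theta').$$
Bound the information by Lemma 1(i), and then by (2) with $\tau^2=\theta'/n$. The original rows are at least as informative as $F_n'$. Since $\kappa/n\le1/2$ and $1/n\le\delta$,
$$\Lambda_{S,F_n}(\theta')\le\Lambda_S(\theta'/2)+2\delta m_S+\Delta.$$
Apply this to $T$ successive blocks with $\theta'=2\theta,4\theta,\dots,2^T\theta$, each time including the earlier blocks in the side information. Since $2^T\theta\ge R^4/\Delta$, inequality (5) yields
$$m_{S,F_N}\le\Lambda_S(\theta)+\alpha m_S+2T\Delta\qquad\text{for every }S.\tag{7}$$

**Step 2: averaging removes the delay.** Write
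$$m_j=m_{S,F_j},\qquad \Lambda_j=\Lambda_{S,F_j}(\theta),\qquad \iota_j=I(X;w_{j+1}\mid S,F_j).$$
Choose probability weights $p_0,\dots,p_{W-1}$ with $p_{j-1}=(1-\alpha/N)p_j$, and let $\langle x_j\rangle=\sum_jp_jx_j$. The first $N$ weights sum to at most
$$(1-\alpha/N)^{W-N}\le e^{-T}\le\Delta/R^2.$$
Thus every sequence with values in $[0,R^2]$ satisfies
$$\langle x_{j+a}\rangle\ge(1-\alpha)\langle x_j\rangle-\Delta\qquad(1\le a\le N).$$
Combining this with (1) and with (7), respectively, gives
$$2\theta\langle\iota_j\rangle\ge(1-2\alpha)\langle\Lambda_j\rangle-2\Delta,\qquad \langle\Lambda_j\rangle\ge(1-2\alpha)\langle m_j\rangle-(2T+1)\Delta.$$
Hence
$$2\theta\langle\iota_j\rangle\ge(1-4\alpha)\langle m_j\rangle-\beta\qquad\text{for every }S.\tag{8}$$

**Step 3: rows can replace a full observation.** Let $V_g=\sqrt g\,X+Z$, with noise independent of the rows. Define
$$G(g)=I(X;V_g\mid S),\qquad \mathcal J(i,g)=\big\langle I(X;F_{i+j},V_g\mid S)\big\rangle,\qquad \bar m=\big\langle m_{S,F_{i+j},V_g}\big\rangle.$$
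Put $b=(1-4\alpha)/\theta$. Inequality (8), applied with side information $(S,F_i,V_g)$, gives
$$\mathcal J(i+1,g)-\mathcal J(i,g)\ge b\bar m/2-\beta/(2\theta).$$
By (F1), $\mathcal J(i,g+b)-\mathcal J(i,g)\le b\bar m/2$. Therefore
$$\mathcal J(i+1,g)\ge\mathcal J(i,g+b)-\beta/(2\theta).$$
Write $I_j=I(X;F_j\mid S)$. Iterating the last inequality gives
$$I_{i+W}\ge\mathcal J(i,0)\ge\mathcal J(0,ib)-\frac{i\beta}{2\theta}\ge G(ib)-\frac{i\beta}{2\theta}.$$
For $j\ge r/2$ we have $W\le2\epsilon^2j$. Taking $i=j-W$, and using Lemma 1(i) for the upper bound, we obtain
$$G\big((1-10\epsilon^2)j/\theta\big)-\frac{j\beta}{2\theta}\le I_j\le G(j/\theta)\qquad(j\ge r/2).\tag{9}$$

To prove (a), take $\theta=d\sigma^2=r\tau^2$ and $j=r$. By (F1),
$$G(\tau^{-2})-G\big((1-10\epsilon^2)\tau^{-2}\big)\le\frac{10\epsilon^2m_S}{2\tau^2}.$$
Together with (9) and Lemma 1(ii), this gives (3).

**Step 4: differences of information give the loss.** Take $S=\varnothing$, so that $2G'(g)=L(g^{-1/2})$. Let $u=\lceil\epsilon r\rceil$. Then $W\le u\le2\epsilon r$.

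By (8) and monotonicity, $2\theta\iota_i\ge(1-4\alpha)m_{i+W}-\beta$ for every $i$. Sum this over $r-2u\le i<r-u$ and apply (9). With $g_-=(1-10\epsilon^2)(r-2u)/\theta$, the result is
$$u\big[(1-4\alpha)m_r-\beta\big]\le2\theta(I_{r-u}-I_{r-2u})\le(u+10\epsilon^2r)\,L(g_-^{-1/2})+r\beta.$$
In the other direction, the upper bound in (1) and (9) give
$$u\,m_r\ge2\theta(I_{r+u}-I_r)\ge(u-20\epsilon^2r)\,L\big(\sqrt{\theta/(r+u)}\big)-2r\beta.$$
Dividing by $u$ shows that $m_r=m_r(\theta)$ satisfies both bounds in (4), with $\tau$ replaced by $\sqrt{\theta/r}$.

It remains to pass from rows to $BY_\sigma$. Put $\theta_\pm=(1\pm2\epsilon)^2d\sigma^2$. Both values exceed $n\tau_0^2$. Since $r\le\epsilon^2d$, the event in (F4) implies
$$\theta_-I\preceq\sigma^2BB^\top\preceq\theta_+I.$$
On this event, and given $B$, adding independent Gaussian noise turns rows at noise $\theta_-$ into $BY_\sigma$. It likewise turns $BY_\sigma$ into rows at noise $\theta_+$. All optimal losses are at most $R^2$, so
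$$m_r(\theta_-)-2R^2e^{-r/2}\le\mathbb EL_B(\sigma)\le m_r(\theta_+)+2R^2e^{-r/2}.$$
Finally, $r\ge\delta^{-3}\ge2T$ gives $R^2e^{-r/2}\le\Delta$. This proves (b). ∎

#### A.5.2 Proof of Corollary 6

We may take the rows of $B$ to be orthonormal. Use the time variable $g=\sigma^{-2}$, and let $\mathcal W_g$ be a matrix Brownian motion. Put
$$f_g(y)=\mathbb E[X\mid B(gX+\mathcal W_g)=y].$$
The sampler solves $dU_g=f_g(BU_g)\,dg+d\mathcal W_g$ with $U_0=0$, and outputs $f_g(BU_g)$.

The process $BU_g$ solves a closed SDE whose drift is bounded and Lipschitz, because $X$ is bounded. By the innovations representation, $B(gX+\mathcal W_g)$ solves the same SDE. Uniqueness in law shows that the output is distributed as $\mathbb E[X\mid BY_\sigma]$. Coupling this variable with $X$ gives $W_2^2\le L_B(\sigma)$.

Under Theorem 3(b), the most probable image is wrong with probability at most $H(X\mid B,BY_\sigma)\le2\eta$. Its squared error is at most $4R^2$, so $\mathbb EL_B(\sigma)\le8\eta R^2$. The remaining claim is (4). ∎

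## Appendix B: Related literature

**Prediction targets under bottlenecks.** Li and He (2025) introduced the narrow patch embedding and attributed its success to the manifold hypothesis. Kang et al. (2026) and Kim (2026) prove error floors for noisy targets. Jin and Wang (2026) analyze a linear predictor, and Liang et al. (2026) emphasize spectral concentration in patch space.

Luo et al. (2026, Proposition 2) show that the bottlenecked image-prediction flow fills in discarded coordinates with their conditional means. The first claim of Corollary 6 is the finite-noise SDE version of their observation. Theorems 3 and 4 address what it leaves open, namely the rank at which these conditional means are accurate.

**Compressed sensing and distributed coding.** Jalal et al. (2021) characterize the number of unstructured Gaussian measurements needed for an arbitrary prior through an approximate covering number. The first example of Section 4 shows that covering numbers cannot characterize shared embeddings. Eftekhari et al. (2015) treat repeated block-diagonal matrices for signals that are sparse in a fixed basis, under a coherence condition related in spirit to Proposition 5. The factor $d/r$ is the noise folding of Arias-Castro and Eldar (2011). The form of $\kappa_{\rm rec}$ is modeled on Slepian and Wolf (1973).

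**Information increments.** The closest predecessor of Theorem 1 is due to Reeves and Pfister (2019). For $M=1$ and a signal with i.i.d. entries, they show that the information in one more measurement is asymptotically $\frac12\log(1+\mathrm{mmse})$, using a conditional central limit theorem (Reeves, 2017). Theorem 1 keeps the expectation outside the logarithm. In that form, the relation holds non-asymptotically for every prior and every $M$. Its factor $2$ parallels the gap between commutative and noncommutative rank for linear spaces of matrices (Fortin and Reutenauer, 2004).

**Transport and Stein kernels.** The matrix $\mathbb E[\Sigma\mid w]$ in Lemma 2 is a Stein kernel for $w$. Ledoux et al. (2015) bound relative entropy using the quadratic discrepancy of such a kernel together with Fisher information. Fathi (2019) constructs positive Stein kernels by transport. Our proof uses the Monge–Ampère and integration-by-parts technique of Cordero-Erausquin (2002). The log-determinant form is what makes the errors telescope over rows with no dependence on dimension.
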